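# Threshold surveillance in epidemics: twin reproduction numbers beyond linear noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** An endemic SIS epidemic in a population of unknown size is sampled $N$ times, and each sample only reports whether at least $c$ individuals are infected. Under the linear noise approximation such data leave a whole curve of parameters undetermined. We find what happens for the exact Markov chain as $c\to\infty$, through matching upper and lower bounds on the statistical distance between any two parameters. The posterior stays spread over the curve while $N\ll c$. For $c\ll N\ll c^2$ it concentrates, with explicit weights, on two reproduction numbers related by $(R_0-1)(R_0'-1)=36$. Only for $N\gg c^2$ does it select the true one. We also obtain the minimax rates for $R_0$ and the number of samples needed to recover the population size exactly.

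## 1. Introduction

A pooled test, such as the analysis of a wastewater sample, may only tell whether the amount of infection in a community exceeds a detection limit. The size of the community contributing to the sample may be unknown as well. This paper asks how long such a record must be before it determines the reproduction number.

Inference for stochastic epidemics often relies on Gaussian or diffusion approximations [2, 3, 4]. Bronstein, Engblom and Marin [1] studied threshold data from the Ornstein–Uhlenbeck (OU) approximation. They showed that two of its three parameters can be identified, and that their pseudo-posterior settles on a *singular curve* [1, §4.1]. They also found this curve numerically for the susceptible–infected–susceptible (SIS) Markov chain with unknown population size [1, §5.2]. Is the curve a property of the epidemic or of the approximation? If it belongs to the approximation, when and how does it disappear?

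Corrections to linear noise go back to van Kampen [5] and have been used computationally to improve inference in chemical kinetics [6]. Recent work on epidemic identifiability treats exact equivalences between models [7] and information criteria under partial observation [8]. We know of no earlier result on the sample size at which this curve is resolved. One obstacle is that thresholding destroys the Markov property [9]. Another is that the approximation must remain accurate over records much longer than the population is large.

We show that the curve disappears in two stages. The SIS chain departs from the OU process through two small quantities: the relative size $\eta$ of its fluctuations, and the size $\delta$ of one individual measured in standard deviations. To first order, the data see only $6\eta+\delta$. The known threshold fixes $\eta\delta\approx1/c$. A sum and a product determine $6\eta$ and $\delta$ only up to exchange. Since $\delta/\eta=R_0-1$, every reproduction number has a *twin*
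$$R_0'=1+\frac{36}{R_0-1}.$$
Separating twins requires a second-order effect, and this squares the required number of samples.

Several of our tools have precedents. The eigenfunction expansion follows the semiclassical quasimode method [10]. The eigenvalue bound iterates the intertwining of Chafaï and Joulin [11], as done for diffusions in [12]. Complex perturbation of a filter is due to Han and Marcus [13] for finite chains, following work on matrix products [14]. Whiteley [15] used log-concavity to prove filter contraction. The posterior localization is the testing argument of [16].

In §2 we expand the SIS chain around the OU process, and in §3 we show that errors in the one-step predictions do not accumulate along the record. The main results are Theorems 4.2–4.4 in §4. Examples are given in §5 and conclusions in §6.

## 2. The SIS-process near equilibrium

### 2.1. Model and measurements

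The number $I(t)$ of infected individuals in a population of size $\Sigma$ is a birth–death chain with rates
$$b(i)=\gamma R_0\,i(1-i/\Sigma),\qquad d(i)=\gamma i .$$
The parameters $R_0>1$, $\gamma>0$ and $\Sigma\in\mathbb N$ are unknown. For a known step $h>0$ and a known integer $c$ we observe
$$Y_i=\mathbf 1\{I(ih)\ge c\},\qquad i=1,\dots,N.$$
The chain starts from the usual endemic law [17], which is stationary when the jump $1\to0$ is removed:
$$\pi(i)\propto\frac1i\,\frac{(\Sigma/R_0)^{\Sigma-i}}{(\Sigma-i)!},\qquad1\le i\le\Sigma. \tag{2.1}$$

Put
$$r=R_0-1,\quad \mu=\gamma r,\quad n=\frac{\Sigma r}{1+r},\quad \delta=\sqrt{\frac rn},\quad \eta=\frac1{\sqrt{rn}},\quad a=\delta\left(c-\tfrac12-n\right).$$
Here $n$ is the endemic level, $\mu$ is the relaxation rate and $a$ is the standardized threshold. We use the parameter $\theta=(r,\mu,a)$ and write $\mathbf P_\theta$ for the law of the data.

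Fix a compact box $\Theta\subset(0,\infty)^2\times\mathbb R$ with nonempty interior and first side $[r_-,r_+]$. Let $\Theta_c$ be the subset on which $\Sigma$ is an integer. Bounding $a$ means that both test results occur with non-vanishing frequency. With $\epsilon=c^{-1/2}$,
$$\epsilon\sqrt n=\Big(1+\epsilon^2\Big(\frac{a^2}{4r}-\frac12\Big)\Big)^{1/2}-\frac{\epsilon a}{2\sqrt r}. \tag{2.2}$$
Hence $\delta=\epsilon r^{1/2}+O(\epsilon^2)$ and $\eta=\epsilon r^{-1/2}+O(\epsilon^2)$ are smooth functions of $(\theta,\epsilon)$.

**Conventions.** Throughout, $c$ is large and $N\le c^B$ for an arbitrary fixed integer $B\ge1$. Constants $C$, and those implicit in $O$ and $\asymp$, may depend on $\Theta$, $h$, $B$ and the order of an expansion. A quantity is *negligible* if it is $O(c^{-k})$ for every $k$. We put $J=\lceil\log^2c\rceil$ and write $\tilde O(\epsilon^k)$ for $O(\epsilon^kJ^C)$.

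The variable $x=\delta(I-n)$ lives on $a+\delta(\mathbb Z+\frac12)$, and the test is positive when $x>a$. The generator is $-\mu A$, where
$$A=(1+\eta x)\,\mathcal C,\qquad \mathcal Cf=x\,\frac{f(x+\delta)-f(x)}\delta-\frac{f(x+\delta)-2f(x)+f(x-\delta)}{\delta^2}. \tag{2.3}$$

Suppress all jumps out of the window $|x|\le J$. The resulting *reflected chain* is reversible for $\bar\pi$, the law $\pi$ conditioned on the window. By (2.1) and Poisson tail bounds, $\pi(|x|>J-1)$ is negligible. The rates are $O(c)$, so the expected number of suppressed jumps before time $Nh$ is negligible too. By coupling, reflection changes $\mathbf P_\theta$ negligibly in total variation. The theorems of §4 concern the original chain, and their proofs use the stationary reflected one.

### 2.2. Spectral form of the likelihood

Let $0=\lambda_0<\lambda_1<\cdots$ be the eigenvalues of minus the reflected generator, with real orthonormal eigenfunctions $\psi_0=1,\psi_1,\dots$. Define
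$$S_{jk}=\sum_{x>a}\psi_j\psi_k\bar\pi,\qquad D=\operatorname{diag}(e^{-h\lambda_k}),\qquad K_1=D^{1/2}SD^{1/2},\qquad K_0=D-K_1 .$$
Extend these matrices by zero to $\ell^2(\mathbb N_0)$, with basis $e_0,e_1,\dots$, and write $K(\theta)=(K_0,K_1)$. Pairs of matrices carry the Hilbert–Schmidt norm. The probability of a binary word $w=y_1\cdots y_l$ is
$$P_K(w)=\langle e_0,K_we_0\rangle,\qquad K_w=K_{y_l}\cdots K_{y_1}.$$

We use this formula to define $P_K$ for arbitrary pairs. A pair is *admissible* if both matrices are real and symmetric and $K_0+K_1$ is diagonal with first entry $1$. In that case $P_K(w0)+P_K(w1)=P_K(w)$.

Let $\phi$ be the standard normal density and $H_k$ the orthonormal Hermite polynomials. They satisfy $A_0H_k=kH_k$, where $A_0=x\partial-\partial^2$. The thresholded OU process corresponds to the pair $K^0(\mu,a)$ obtained from $\lambda_k=k\mu$ and $S_{jk}=\int_a^\infty H_jH_k\phi$.

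**Lemma 2.1** (*Eigenvalue bound*). For all $k$, $\lambda_k\ge k\mu(1-2\eta J)$.

*Proof.* Write the window as $\{i_-,\dots,i_+\}$. Let $L_j$ be the generator with rates $b(i+j)$ and $d(i)$, reflected on $\{i_-,\dots,i_+-j\}$. With $\nabla f(i)=f(i+1)-f(i)$, direct calculation gives
$$-\nabla L_j=(-L_{j+1}+W_j)\nabla,\qquad W_j(i)\ge\gamma-b(i+j+1)+b(i+j),$$
with equality except at the endpoints. Since $\gamma-b'=\mu(1+2\eta x)$, we have $W_j\ge\mu(1-2\eta J)$.

The map $\nabla$ is onto, and its kernel consists of the constants. The nonzero eigenvalues of $-L_j$ are therefore the eigenvalues of $-L_{j+1}+W_j$. The min–max principle gives $\lambda_k(-L_j)\ge\lambda_{k-1}(-L_{j+1})+\mu(1-2\eta J)$. Iterate $k$ times. ∎

### 2.3. Expansion around the linear noise

**Proposition 2.2** (*Expansion to all orders*). There are smooth pair-valued maps $K^{(l)}$ on $(0,\infty)^2\times\mathbb R$, with $K^{(0)}=K^0$, such that for every $m$ the pair $K^{[m]}=\sum_{l\le m}\epsilon^lK^{(l)}$ is admissible and, for suitable signs of the $\psi_k$,
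$$\|K(\theta)-K^{[m]}(\theta)\|\le C\epsilon^{m+1},\qquad\theta\in\Theta_c.$$

*Proof.* It suffices to prove this with $\tilde O(\epsilon^{m+1})$ for every $m$. Norms of polynomials are taken in $L^2(\phi)$.

**Step 1: sums.** We have $H_k'=\sqrt kH_{k-1}$ and $xH_k=\sqrt{k+1}H_{k+1}+\sqrt kH_{k-1}$. Thus $x$ and $\partial$ have norm at most $2\sqrt{k+1}$ on polynomials of degree at most $k$. For $\deg f\le3J$ this gives
$$\|f\mathbf 1_{|x|>J-1}\|\le(J-1)^{-J}\|x^Jf\|\le\big(4\sqrt J/(J-1)\big)^J\|f\|, \tag{2.4}$$
and the last factor multiplying $\|f\|$ is negligible.

Since $\Sigma/R_0=\delta^{-2}$ and $\Sigma-i=\delta^{-2}-x/\delta$, Stirling's series gives, on the window,
$$\bar\pi(x)\propto\delta\phi(x)\Big[1+\sum_{l=1}^m\epsilon^l\pi_l(x)+\tilde O(\epsilon^{m+1})\Big].$$
The $\pi_l$ are polynomials with coefficients smooth in $\theta$. To first order the bracket is
$$1-\eta x-\tfrac\delta6(x^3-3x). \tag{2.5}$$

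Let $f_1,f_2$ have norm one and degree at most $2J$, and put $F=x^jf_1f_2\phi$ with $j$ fixed. Each fixed derivative of $F$ has $L^1$-norm $\tilde O(1)$, of which a negligible part lies in $|x|>J-1$. The inequality
$$\delta|F(x)|\le\int_{x-\delta/2}^{x+\delta/2}\big(|F|+\delta|F'|\big)$$
shows that the lattice sum of $\delta|F|$ is $\tilde O(1)$, and that its part outside the window is negligible. The midpoint Euler–Maclaurin formula gives, with universal constants $\alpha_l$,
$$\delta\sum_{x>a}F(x)=\int_a^\infty\Big(F+\sum_{l=1}^m\alpha_l\delta^{2l}F^{(2l)}\Big)+\tilde O(\epsilon^{2m+2}). \tag{2.6}$$
The same holds over the whole line. Taking $f_1=f_2=1$ expands the normalizing constant of $\bar\pi$, which is $1+O(\epsilon^2)$.

Consequently $\sum_{x>a}f_1f_2\bar\pi$ and $\sum_xf_1f_2\bar\pi$ have expansions in $\epsilon$ with remainder $\tilde O(\epsilon^{m+1})$. Each coefficient is a finite combination, with smooth coefficients, of integrals of $x^jf_1^{(k)}f_2^{(l)}\phi$ over $(a,\infty)$ or $\mathbb R$. Its $\theta$-derivatives have the same form, because $\partial_a\int_a^\infty F=\int_a^\infty F'$. In particular $\|f\|_{L^2(\bar\pi)}=(1+\tilde O(\epsilon))\|f\|$ for $\deg f\le2J$.

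**Step 2: eigenpairs.** Taylor expansion of (2.3) gives $A\sim\sum_l\epsilon^lA_l$, where each $A_l$ is a polynomial in $x$ and $\partial$ with coefficients smooth in $\theta$. On polynomials of degree at most $2J$, the remainder after order $m$ has norm $\tilde O(\epsilon^{m+1})$ and raises the degree by at most one.

Set $\psi_k^{(0)}=H_k$ and $\nu_k^{(0)}=k$, and solve successively
$$(A_0-k)\psi_k^{(l)}=\sum_{i=1}^l\big(\nu_k^{(i)}-A_i\big)\psi_k^{(l-i)},\qquad\psi_k^{(l)}\perp H_k.$$
Solvability determines $\nu_k^{(l)}$. By induction, $\psi_k^{(l)}$ is a combination of those $H_j$ with $|j-k|\le C_l$. Its coefficients, the number $\nu_k^{(l)}$, and each of their $\theta$-derivatives are locally bounded by powers of $1+k$. All corrections vanish for $k=0$.

For $k\le J+1$, the series truncated at order $m$ solve the eigenvalue equation for $A$ with residual $\tilde O(\epsilon^{m+1})$ in $L^2(\bar\pi)$. Reflection alters the residual only at the two endpoints, and negligibly so by (2.4) and the bound $\sup_{|x|>J-1}f^2\phi\le\int_{|x|>J-1}|(f^2\phi)'|$.

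By self-adjointness, there is an eigenvalue within $\tilde O(\epsilon^{m+1})$ of each number $\mu\sum_{l\le m}\epsilon^l\nu_k^{(l)}=k\mu+\tilde O(\epsilon)$. These eigenvalues are distinct, so $\lambda_k\le k\mu+\tilde O(\epsilon)$. Lemma 2.1 now identifies them as $\lambda_0,\dots,\lambda_{J+1}$, and their gaps exceed $\mu/2$. For $k\le J$, the normalized truncated series therefore approximates $\pm\psi_k$ within $\tilde O(\epsilon^{m+1})$.

**Step 3: matrices.** Steps 1 and 2 expand the entries of $K$ with $j,k\le J$. The coefficients are defined for all $j,k$. Each is $e^{-h\mu(j+k)/2}$ times a function which, like each of its $\theta$-derivatives, grows at most polynomially in $j+k$. They therefore define smooth Hilbert–Schmidt valued maps, whose parts with $\max(j,k)>J$ are negligible. The corresponding part of $K$ is negligible too, since Lemma 2.1 bounds its entries by $e^{-h\mu(j+k)/4}$. Admissibility holds by construction. ∎

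The twins come from the function
$$g(r)=\sqrt r+\frac6{\sqrt r},\qquad g(r)-g(r')=\big(\sqrt r-\sqrt{r'}\big)\Big(1-\frac6{\sqrt{rr'}}\Big). \tag{2.7}$$

**Proposition 2.3** (*Leading terms*). The expansion of the eigenvalues begins
$$\lambda_k=k\mu\Big[1-\epsilon^2\Big(k+\frac{3k+1}r\Big)+\cdots\Big]. \tag{2.8}$$
Moreover,
$$K^{(1)}=g(r)\,U(\mu,a)-r^{-1/2}(a^2-2)\,\partial_aK^0(\mu,a). \tag{2.9}$$
Here $U$ is the variation of $K^0$ produced by keeping $D$ fixed and varying $S$ in the direction of a matrix $t(a)$, and
$$t_{00}=-\tfrac16(a^2-1)\phi(a),\qquad t_{11}=-\tfrac16(a^4+a^2+2)\phi(a). \tag{2.10}$$

*Proof.* The monic eigenpolynomials of $\mathcal C$ are rescaled Charlier polynomials. They satisfy $\mathcal CQ_k=kQ_k$ and $xQ_k=Q_{k+1}-k\delta Q_k+kQ_{k-1}$. Hence
$$AQ_k=(k-k^2\eta\delta)Q_k+\eta kQ_{k+1}+\eta k^2Q_{k-1}.$$
To second order, the $k$th formal eigenvalue of this tridiagonal matrix is
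$$k-k^2\eta\delta+\eta^2\big[k^2(k-1)-k(k+1)^2\big],$$
which gives (2.8).

Next put $v=x^2-2$, $V=v\partial$ and $\kappa=6\eta+\delta=\epsilon g(r)+O(\epsilon^2)$. One checks that $[A_0,V]=x^2\partial-4x\partial^2=xA_0-3x\partial^2$. To first order, therefore,
$$A=A_0+\eta xA_0+\tfrac\delta2x\partial^2=A_0+\eta[A_0,V]+\tfrac\kappa2x\partial^2 .$$
To the same order $\psi_k=H_k-\eta VH_k+\kappa u_k$, where $u_k\perp H_k$ solves $(A_0-k)u_k=-\frac12xH_k''$. By parity, normalization has no first-order effect.

Since $(v\phi)'=-(x^3-4x)\phi$, the product of $\phi$ and (2.5) equals
$$\phi-\eta(v\phi)'-\tfrac\kappa6(x^3-3x)\phi .$$
Multiply this by $\psi_j\psi_k$. The terms in $\eta$ combine into $-\eta(vH_jH_k\phi)'$. Formula (2.6) has no first-order correction, so
$$S_{jk}=\int_a^\infty H_jH_k\phi+\eta\,(vH_jH_k\phi)(a)+\kappa t_{jk}+\cdots,$$
where
$$t_{jk}=\int_a^\infty\Big(u_jH_k+H_ju_k-\tfrac16(x^3-3x)H_jH_k\Big)\phi .$$
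This proves (2.9). Finally $u_0=u_1=0$, and integration gives (2.10). ∎

## 3. Filtering near the linear noise limit

We now pass from distances between pairs to distances between long records. Fix $(\mu,a)$, put $\beta=e^{-\mu h}$ and $P=P_{K^0}$, and identify $e_k$ with $H_k$. All constants are uniform for $(\mu,a)$ in compact sets.

We use two facts from [18]. The first is Prékopa's theorem that marginals of log-concave functions are log-concave. The second is that a probability density equal to a log-concave function times a Gaussian density of variance $\sigma^2$ satisfies
$$\operatorname{Var}f\le\sigma^2\,\mathbb E f'^2. \tag{3.1}$$

Write $\bar w$ for the reversal of $w$, and put $v_w=K^0_we_0/P(w)$. The empty word is allowed.

**Lemma 3.1** (*Uniform forgetting*). There is $C_0\ge1$ such that $\|v_w\|\le C_0$ and $\langle v_w,v_{w'}\rangle\ge1/C_0$ for all words. For words of length $l\ge1$,
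$$\big\|K_w^0/P(w)-v_w\otimes v_{\bar w}\big\|\le C_0\beta^l .$$

*Proof.* Let $X_1,\dots,X_l$ be the sampled standard OU process, conditioned on producing $w$. Given the other coordinates, $X_i$ is a normal variable of variance at most one, truncated to a half-line with endpoint $a$. Its mean $m_i$ before truncation is $\beta(X_{i-1}+X_{i+1})/(1+\beta^2)$ in the interior, $\beta$ times the neighbour at an end, and zero if $l=1$.

The mode of the truncated law is $m_i$ or $a$. The distance to the mode is stochastically dominated by the modulus of a standard normal. Thus
$$\max_i\mathbb E|X_i|\le\frac{2\beta}{1+\beta^2}\max_i\mathbb E|X_i|+|a|+1,$$
and so $\mathbb E|X_i|\le C$.

Now $v_w\phi$ is the density of $\sqrt\beta X_l+\sqrt{1-\beta}\,\xi$, with $\xi$ an independent standard normal. It follows that $v_w\asymp1$ on $[-1,1]$. By Prékopa's theorem $v_w$ is log-concave, so $v_w\le Ce^{C|x|}$. This proves the first two claims.

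It also gives $P(wy)/P(w)=P(y)\langle v_y,v_w\rangle\ge1/C$. Applying a half-step of the OU kernel and conditioning on one more bit, we see that $X_l$ has density at most $Ce^{C|x|}\phi$. By reversibility, so does $X_1$.

The conditioned process is Markov, with kernels
$$T_i(x,dy)\propto e^{-(y-\beta x)^2/(2(1-\beta^2))}\chi_i(y)\,dy$$
for log-concave functions $\chi_i$. Differentiation gives $(T_if)'(x)=\beta(1-\beta^2)^{-1}\operatorname{Cov}_{T_i(x,\cdot)}(f(y),y)$. By (3.1), $((T_if)')^2\le\beta^2T_i(f'^2)$. Iterating, and applying (3.1) to the law of $X_1$, we obtain
$$|\operatorname{Cov}(H_j(X_1),H_k(X_l))|\le\beta^{l-1}\big(\mathbb EH_j'(X_1)^2\;\mathbb EH_k'(X_l)^2\big)^{1/2}.$$
Furthermore,
$$\int H_j^2e^{sx}\phi=e^{s^2/2}\|e^{s\partial}H_j\|^2\le e^{s^2/2+2|s|\sqrt j}.$$
The covariance is thus at most $C\beta^le^{C\sqrt j+C\sqrt k}$ in modulus. The entries of $K^0_w/P(w)-v_w\otimes v_{\bar w}$ are these covariances multiplied by $\beta^{(j+k)/2}$. Summing their squares finishes the proof. ∎

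**Proposition 3.2** (*Stability of prediction*). There is $\tau>0$ such that, for complex pairs $K,K'$ within $\tau$ of $K^0$, every word $w$ and every bit $y$,
$$\Big|\frac{P_K(wy)}{P_K(w)}\Big|\asymp1,\qquad\|K_we_0\|\le C|P_K(w)|,\qquad\Big|\frac{P_K(wy)}{P_K(w)}-\frac{P_{K'}(wy)}{P_{K'}(w)}\Big|\le C\|K-K'\| .$$

*Proof.* Let $\mathcal U$ be the set of complex vectors within $1/(2C_0^2)$ of some $v_w$. It is bounded and contains $e_0$. For every $f\in\mathcal U$ and every word $u$, we have $|\langle v_{\bar u},f\rangle|\ge1/(2C_0)$ and $\langle e_0,K_u^0f\rangle=P(u)\langle v_{\bar u},f\rangle$.

By Lemma 3.1 we can choose first $l_0$ large and then $\tau$ small so that, whenever $\|K-K^0\|<2\tau$ and $f\in\mathcal U$,
$$\frac{K_uf}{P(u)\langle v_{\bar u},f\rangle}\in\mathcal U\quad\text{if }|u|=l_0,\qquad|\langle e_0,K_uf\rangle|\asymp1\quad\text{if }|u|\le l_0 .$$
Cut $w$ into blocks of length $l_0$ and a shorter remainder $u$. Then $K_we_0$ is a nonzero multiple of $K_uf$ for some $f\in\mathcal U$. This proves the first two claims on the ball of radius $2\tau$.

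On that ball $P_K(wy)/P_K(w)$ is holomorphic in $K$ and bounded independently of $w$. Cauchy's estimate on complex lines gives the third claim. ∎

**Corollary 3.3** (*Long records*). For the reflected chains,
$$D_{\rm KL}(\mathbf P_\theta,\mathbf P_{\theta'})\le CN\|K(\theta)-K(\theta')\|^2 .$$
For each fixed word $u$, its empirical frequency $\hat P(u)$ among consecutive blocks of the data (zero if there are none) satisfies
$$\mathbf P_\theta\big(|\hat P(u)-P_{K(\theta)}(u)|\ge t/\sqrt N\big)\le C_ue^{-t^2/C_u}.$$

*Proof.* The pair $K=K(\theta)$ is within $O(\epsilon)$ of $K^0(\mu,a)$, so all its one-step conditional probabilities are at least $1/C$. Those of $K$ and $K'=K(\theta')$ differ by at most $C\|K-K'\|$. This follows from Proposition 3.2 if $\|K-K'\|\le\tau/2$, and is trivial otherwise. The chain rule for relative entropy gives the first claim.

Given a past $w$, the probability of seeing $u$ after a gap of $j$ samples is
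$$\langle e_0,K_uD^jK_we_0\rangle/P_K(w)=P_K(u)+O(e^{-jh\mu/2}).$$
The Doob martingale of the number of occurrences of $u$ therefore has bounded increments, and Azuma's inequality gives the second claim. ∎

## 4. Inference from threshold data

### 4.1. Coordinates along the singular curve

For a pair $K$ put $p=P_K(1)$ and $q=P_K(11)$. On the OU family, $p=\int_a^\infty\phi$, and $\partial q/\partial\beta$ is the bivariate normal density at $(a,a)$, which is positive. Thus $(\mu,a)\mapsto(p,q)$ is a diffeomorphism onto an open set. For a real pair $K$ near this family, let $Z(K)$ be the OU parameters having the same $(p,q)$.

Fix $m=3B+2$ and put $z=Z(K^{[m]}(\theta))$. The map $\theta\mapsto(r,z)$ is jointly smooth in $(\theta,\epsilon)$ and is the identity at $\epsilon=0$. For small $\epsilon$ it has a jointly smooth inverse on a fixed box $\Theta^+$ containing $\Theta$ in its interior. Write $\mathsf K(r,z)$ for $K^{[m]}$ in these coordinates. The sets $z=\text{const}$ are the singular curves of [1], corrected to high order.

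In the following formulas, $(\mu,a)$ denotes the components of $z$, and $\mathcal R$ denotes various smooth functions of $(r,z,\epsilon)$.

By (2.9), the first-order coefficient of $\mathsf K$ is $g(r)U+dK^0\,\zeta$ for some $\zeta\in\mathbb R^2$. Since $Z(\mathsf K)=z$ and $Z\circ K^0$ is the identity, $\zeta=-g(r)\,dZ\,U$. Hence
$$\mathsf K(r,z)=K^0(z)+\epsilon g(r)G(z)+\epsilon^2\mathcal R,\qquad G=U-dK^0\,dZ\,U. \tag{4.1}$$

We need two functionals of an admissible pair. With $D=K_0+K_1$, they are
$$\Lambda_k=\frac{\log D_{kk}}{k\log D_{11}},\qquad S_{11}=\frac{(K_1)_{11}}{D_{11}}.$$
Because $z$ fixes $p$, the $a$-component of $\zeta$ is $g(r)t_{00}/\phi(a)$. The first-order coefficient of $S_{11}$ is thus $g(r)(t_{11}-a^2t_{00})$. By (2.8) and (2.10),
$$\Lambda_k(\mathsf K)=1-\epsilon^2(k-1)(1+3/r)+\epsilon^3\mathcal R, \tag{4.2}$$
$$S_{11}(\mathsf K)=\int_a^\infty x^2\phi-\frac\epsilon3\,g(r)(1+a^2)\phi(a)+\epsilon^2\mathcal R. \tag{4.3}$$

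Finally, (2.2) gives
$$\Sigma/c=(1+1/r)(1-\epsilon a/\sqrt r)+\epsilon^2\mathcal R. \tag{4.4}$$
For fixed $z$, the integer values of $\Sigma$ therefore give a grid of values $r(\Sigma,z)$ with spacing $(1+O(\epsilon))r^2/c$. Also $|r(\Sigma,z)-r(\Sigma,z')|\le C\epsilon|z-z'|$.

Define the metric
$$\rho=|z-z'|+\epsilon|g(r)-g(r')|+\epsilon^2|r-r'| .$$

**Lemma 4.1** (*A fixed block length suffices*). There is an integer $\ell$, independent of $c$, such that for all small $\epsilon>0$ and all $\mathsf K=\mathsf K(r,z)$, $\mathsf K'=\mathsf K(r',z')$ with parameters in $\Theta^+$,
$$\|\mathsf K-\mathsf K'\|\le C\rho,\qquad\max_{|w|=\ell}|P_{\mathsf K}(w)-P_{\mathsf K'}(w)|\ge\rho/C .$$

*Proof.* The upper bound follows from (4.1). Suppose that the lower bound fails. Then for each $j$ there are $\epsilon\le1/j$ and two distinct parameters for which the maximum over words of length $j$ is at most $4^{-j}\rho$. Summing over extensions of a word gives $P_{\mathsf K}(w)-P_{\mathsf K'}(w)=o(\rho)$ for every fixed $w$. In particular $|z-z'|=o(\rho)$.

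Pass to a subsequence on which $r$, $r'$ and $z$ converge and
$$\epsilon\big(g(r)-g(r')\big)/\rho\to\xi_1,\qquad\epsilon^2(r-r')/\rho\to\xi_2 .$$
Then $|\xi_1|+|\xi_2|=1$. Both pairs tend to the same OU pair $K^0(\mu,a)$, and by (4.1) the quotient $(\mathsf K-\mathsf K')/\rho$ converges in norm. Let a dot denote differentiation at $K^0(\mu,a)$ in the direction of this limit. For any smooth functional, its difference divided by $\rho$ tends to its dotted derivative. Thus every word probability has derivative zero.

Write $M=K_1$. The quantity $\langle e_0,MD^jMe_0\rangle$ is a sum of word probabilities, so
$$\sum_{k\ge0}\Big(2M_{0k}\dot M_{0k}\,\beta^{kj}+jM_{0k}^2\dot D_{kk}\,\beta^{k(j-1)}\Big)=0,\qquad j\ge1 .$$
The terms beyond index $k$ sum to $O(j\beta^{(k+1)j})$ as $j\to\infty$. Induction on $k$ gives $M_{0k}\dot M_{0k}=0$ and $M_{0k}^2\dot D_{kk}=0$.

For $k\ge1$ we have $M_{0k}=\beta^{k/2}k^{-1/2}H_{k-1}(a)\phi(a)$. This is nonzero for $k=1$, and for at least one $k\in\{2,3\}$. For that $k$ we obtain $\dot\Lambda_k=0$. On the other hand, (4.2) gives $\dot\Lambda_k=3(k-1)\xi_2/\lim(rr')$. Hence $\xi_2=0$.

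With $E=e_0\otimes e_0$, the quantity
$$\langle e_0,M(D^j-E)M(D^j-E)Me_0\rangle$$
is a polynomial in word probabilities. Since $\dot M_{01}=\dot D_{11}=0$, its derivative is $\beta^{2j}M_{01}^2\dot M_{11}+O(j\beta^{3j})$. So $\dot M_{11}=0$, and then $\dot S_{11}=0$. But (4.3) and $\xi_2=0$ give $\dot S_{11}=-\frac13\xi_1(1+a^2)\phi(a)$. Hence $\xi_1=0$, a contradiction. ∎

### 4.2. Distinguishing two epidemics

For $\theta,\theta'\in\Theta_c$ define
$$\Delta=|p-p'|+|q-q'|+|R_0-R_0'|\left(\frac{|(R_0-1)(R_0'-1)-36|}{\sqrt c}+\frac1c\right),$$
where now $p=\mathbf P_\theta(Y_1=1)$ and $q=\mathbf P_\theta(Y_1=Y_2=1)$.

**Theorem 4.2** (*Statistical distance*). For all large $c$, all $N\le c^B$ and all $\theta,\theta'\in\Theta_c$,
$$1-Ce^{-N\Delta^2/C}-c^{-B}\;\le\;\|\mathbf P_\theta-\mathbf P_{\theta'}\|_{\rm TV}\;\le\;\sqrt{1-e^{-CN\Delta^2}}+c^{-B}.$$
In particular, the distance tends to $0$ if and only if $N\Delta^2\to0$, and to $1$ if and only if $N\Delta^2\to\infty$.

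*Proof.* For the reflected chains, Proposition 2.2, Corollary 3.3 and Lemma 4.1 give
$$D_{\rm KL}(\mathbf P_\theta,\mathbf P_{\theta'})\le CN\rho^2+Cc^{-2B-3}. \tag{4.5}$$
Let $\hat\theta$ minimize $\max_{|w|=\ell}|\hat P(w)-P_{\mathsf K}(w)|$ over $\Theta_c$. Since $\epsilon^{m+1}=o(N^{-1/2})$, the same results give
$$\mathbf P_\theta\big(\rho(\hat\theta,\theta)\ge t/\sqrt N\big)\le Ce^{-t^2/C}. \tag{4.6}$$

By (2.7) and the definition of $z$, we have $\rho\le C\Delta+C\epsilon^{m+1}$ and $\Delta\le C\rho+C\epsilon^{m+1}$. The upper bound follows from (4.5) and the Bretagnolle–Huber inequality $\|\cdot\|_{\rm TV}\le(1-e^{-D_{\rm KL}})^{1/2}$ [19]. The lower bound follows by applying (4.6), under both laws, to the event $\rho(\hat\theta,\theta)<\rho(\theta,\theta')/2$. Removing the reflection adds a negligible error. ∎

Along a singular curve the grid contains a point $r'=36/r+O(1/c)$, provided this lies in the parameter range. For that twin $\Delta=O(1/c)$, so no test can separate the two epidemics when $N\ll c^2$.

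### 4.3. Optimal rates

The twin map fixes $R_0=7$ and exchanges the two sides of this value. The difficulty of estimation therefore depends on whether both sides are allowed.

**Theorem 4.3** (*Minimax rates*). For $N\le c^3$,
$$\inf_{\hat R_0}\sup_{\theta\in\Theta_c}\mathbb E_\theta|\hat R_0-R_0|\asymp\begin{cases}\min\big(1,\sqrt{c/N}\big)&\text{if }6\notin[r_-,r_+],\\[2pt]\min\big(1,c/\sqrt N\big)&\text{if }6\in(r_-,r_+).\end{cases}$$
For $N\le c^B$, the integer $\Sigma$ can be recovered with uniformly vanishing error probability if and only if $N/c^3\to\infty$ in the first case, and if and only if $N/c^4\to\infty$ in the second.

*Proof.* By (4.6), $\mathbb E_\theta\rho(\hat\theta,\theta)\le C/\sqrt N$. In the first case $\rho\ge\epsilon|r-r'|/C$, and in both cases $\rho\ge\epsilon^2|r-r'|$. This gives the upper bounds for $R_0$.

If $\Sigma\ne\Sigma'$, then (4.4) gives $1/c\le C(|r-r'|+\epsilon|z-z'|)$. So $\rho\ge\epsilon^3/C$ in the first case and $\rho\ge\epsilon^4/C$ in the second. This proves sufficiency for $\Sigma$.

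For the lower bounds, fix an interior value of $z$. By (4.5) and the Bretagnolle–Huber inequality, two parameters with $N\rho^2\le C$ have total variation distance bounded away from one. It suffices to exhibit such pairs.

In the first case, take grid points with $|r-r'|\asymp\min(1,\sqrt{c/N})$, which is possible since $N\le c^3$. In the second, take $6-r\asymp\min(1,c/\sqrt N)$ and let $r'$ be the grid point nearest to $36/r$. Then $|r-r'|\asymp6-r$ and $\rho\le C|r-r'|/c$.

For $\Sigma$, take adjacent grid points, chosen next to $6$ in the second case. They have $\rho\le Cc^{-3/2}$ and $\rho\le Cc^{-2}$, respectively. ∎

### 4.4. The posterior

Let $\varpi$ be positive and continuous on $(1,\infty)\times(0,\infty)\times(1,\infty)$. Take the prior $\Pi$ on $\Theta_c$ with density proportional to $\varpi(R_0,\gamma,\Sigma/c)$, with respect to $dR_0\,d\gamma$ and counting measure in $\Sigma$. The posterior uses the exact SIS likelihood.

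**Theorem 4.4** (*A curve, two points, one point*). Suppose that the true parameters $\theta_c\in\Theta_c$ converge to an interior point $(r_0,\mu_0,a_0)$ of $\Theta$. Assume that $r_0\ne6$ and $r_1=36/r_0\in(r_-,r_+)$, and put
$$\bar\varpi(r)=(1+r)\,r^{-5/2}\,\varpi\big(1+r,\ \mu_0/r,\ 1+1/r\big).$$
Let $c,N\to\infty$ with $N\le c^B$. The posterior law of $r=R_0-1$ converges weakly, in probability, to:

1. the density on $[r_-,r_+]$ proportional to $\bar\varpi$, if $N/c\to0$;
2. the law on $\{r_0,r_1\}$ with weights proportional to $r_0\bar\varpi(r_0)$ and $r_1\bar\varpi(r_1)$, if $N/c\to\infty$ and $N/c^2\to0$;
3. the unit mass at $r_0$, if $N/c^2\to\infty$.

*Proof.* Constants may now also depend on $\varpi$ and on the limit point. Let $(r_c,z_c)$ be the coordinates of $\theta_c$, and $\Sigma_c$ its population size.

**Step 1: the prior.** Label a parameter $(\Sigma,z)$ by $(s,z)$, where $s=r(\Sigma,z_c)$. Then $|r-s|\le C\epsilon|z-z_c|$, so
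$$\rho(\theta,\theta_c)\asymp|z-z_c|+\epsilon|g(s)-g(r_c)|+\epsilon^2|s-r_c|.$$
Let $\nu$ give each grid point $s$ the mass $s^2/c$, which is asymptotic to the grid spacing.

At fixed $\Sigma$, (4.4) gives $\partial_ar=-\epsilon(1+r)\sqrt r+O(\epsilon^2)$ and $\partial_\mu r=O(\epsilon^2)$. Hence
$$dR_0\,d\gamma=\epsilon(1+r)r^{-1/2}(1+O(\epsilon))\,dz .$$
The density of $\Pi$ with respect to $\nu(ds)\,dz$ is therefore bounded above and below on $\Theta_c$. As $z\to(\mu_0,a_0)$ and $c\to\infty$, it is proportional to $(1+o(1))\bar\varpi(s)$, uniformly in $s$.

Since $r_0\ne6$, (2.7) gives $|g(s)-g(r_c)|\asymp\min(|s-r_c|,|s-36/r_c|)$. It follows that
$$\Pi\big(\rho(\cdot,\theta_c)\le t\big)\asymp\min(1,t)^2\,\min(1,\,1/c+t/\epsilon).$$
The balls $\mathcal B_t=\{\rho(\cdot,\theta_c)\le t/\sqrt N\}$ thus satisfy
$$\Pi(\mathcal B_t)\le Ct^3\Pi(\mathcal B_1)\quad(t\ge1),\qquad\Pi(\mathcal B_1)\ge1/(CcN). \tag{4.7}$$

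**Step 2: localization.** Let $\mathcal L_\theta$ be the likelihood ratio of $\theta$ to $\theta_c$ for the reflected chains, and take expectations under $\theta_c$. On $\mathcal B_1$, (4.5) gives $\mathbb E|\log\mathcal L_\theta|\le D_{\rm KL}+2\le C$. By the inequalities of Jensen and Markov, $\Pi(\mathcal B_1)/\int\mathcal L\,d\Pi$ is bounded in probability.

Consequently, replacing $\mathcal L$ by any $\mathcal L'\ge0$ with
$$\mathbb E\int|\mathcal L-\mathcal L'|\,d\Pi=o(\Pi(\mathcal B_1)) \tag{4.8}$$
changes the posterior by $o(1)$ in total variation, in probability. By (4.7), this justifies using the reflected likelihood in place of the exact one.

Let $T\to\infty$ through integers, and put $\mathcal A=\{\hat\theta\in\mathcal B_{T/2}\}$. By (4.6), $\mathcal A$ has probability tending to one, and $\mathbf P_\theta(\mathcal A)\le Ce^{-N\rho(\theta,\theta_c)^2/C}$ for $\theta\notin\mathcal B_T$. Summing over shells gives
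$$\mathbb E\Big[\mathbf 1_{\mathcal A}\int_{\Theta_c\setminus\mathcal B_T}\mathcal L\,d\Pi\Big]\le C\,\Pi(\mathcal B_1)\sum_{j\ge T}j^3e^{-j^2/C}=o(\Pi(\mathcal B_1)).$$
So the posterior concentrates on $\mathcal B_T$, however slowly $T$ grows. On this ball $|r-r_c|\le Tc/\sqrt N$, which proves (3).

**Step 3: $N\ll c$.** Choose $T$ so that $T/\sqrt N\to0$ and $T^3\sqrt{N/c}\to0$. Restrict the posterior to $|z-z_c|\le T/\sqrt N$. This set lies between $\mathcal B_T$ and $\mathcal B_{CT}$.

On it, replace the likelihood at $(\Sigma,z)$ by the likelihood at $(\Sigma_c,z)$. These two parameters have $\rho\le C\epsilon$. By (4.5) and (4.7), the expected integrated error is at most $CT^3\sqrt{N/c}\,\Pi(\mathcal B_1)$, so (4.8) holds. The new likelihood depends on $z$ alone, and the conditional law of $s$ given $z$ is that of the prior. Step 1 now gives (1).

**Step 4: $c\ll N\ll c^2$.** Choose $T$ so that $T\sqrt{c/N}\to0$ and $T^3\sqrt N/c\to0$. Partition the real line into cells of length $\epsilon$. Restrict the posterior to the set where $|z-z_c|\le T/\sqrt N$ and $g(s)$ lies in a cell within $CT\sqrt{c/N}$ of $g(r_c)$. This set lies between $\mathcal B_T$ and $\mathcal B_{C'T}$.

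Two parameters with the same $z$ and the same cell have $\rho\le C\epsilon^2$. We may therefore replace the likelihood by its value at one grid point for each cell. The expected integrated error is at most $CT^3(\sqrt N/c)\,\Pi(\mathcal B_1)$, so (4.8) holds again. Given $z$ and the cell, the modified posterior equals the prior.

The preimage under $g$ of each retained cell consists of two intervals, one approaching $r_0$ and the other $r_1$. Their lengths are $(1+o(1))\epsilon/|g'(r_j)|$, much larger than the grid spacing. Their conditional masses are thus proportional to $(1+o(1))\bar\varpi(r_j)/|g'(r_j)|$, uniformly in $z$ and the cell. Finally, $r|g'(r)|=\frac12|\sqrt r-6/\sqrt r|$ has the same value at $r_0$ and $r_1$. This proves (2). ∎

## 5. Illustrations

The following values are evaluations of the limit formulas, not simulations. Take a flat prior, $\varpi=1$, on a box containing both twins. The weights in Theorem 4.4(2) are then proportional to $R_0(R_0-1)^{-3/2}$.

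| Smaller $R_0$ | Its twin | $\Sigma/c$ for the two | Limiting mass on the smaller |
|---|---|---|---|
| 1.5 | 73 | 3.00, 1.01 | 0.97 |
| 2 | 37 | 2.00, 1.03 | 0.92 |
| 3 | 19 | 1.50, 1.06 | 0.81 |
| 4 | 13 | 1.33, 1.08 | 0.71 |
| 5 | 10 | 1.25, 1.11 | 0.63 |

The weights do not depend on which twin generated the data. If the true value is $R_0=10$, then throughout $c\ll N\ll c^2$ the posterior has two sharp peaks, and the one at the wrong value $R_0=5$ carries limiting mass $27/43$.

The experiment in [1, §5.2] has $R_0=1.5$, $c=300$ and $N=1000$. There $N$ is comparable to $c$, the scale at which the curve only begins to be resolved. The twin $R_0=73$ would be excluded on biological grounds. Theorem 4.3 quantifies the value of such knowledge: a prior bound $R_0\le R_{\max}<7$ reduces the number of samples needed for a fixed accuracy from order $c^2$ to order $c$.

## 6. Conclusions

The singular curve found in [1] describes the exact SIS posterior for records much shorter than the detection threshold. Longer records reveal the first correction to linear noise, which determines $R_0$ only up to its twin. The twins are separated at $N\gg c^2$, through the unequal spacing of the relaxation rates. Frequencies of blocks of one fixed length attain the optimal rates.

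These results concern a fixed sampling step, a sharp test and a threshold within a bounded number of standard deviations of the endemic level. The constants and the block length in Lemma 4.1 are not explicit. Within this setting, a narrow posterior peak does not by itself show that $R_0$ has been identified, and a numerical sampler should also be started at the twin whenever the prior allows it.

## References

1. S. Bronstein, S. Engblom, R. Marin. Bayesian inference in epidemics: linear noise analysis. arXiv:2203.10906, 2022.
2. J. V. Ross, T. Taimre, P. K. Pollett. On parameter estimation in population models. *Theor. Popul. Biol.* 70, 2006.
3. R. Guy, C. Larédo, E. Vergu. Approximation and inference of epidemic dynamics by diffusion processes. *J. Soc. Fr. Stat.* 157, 2016.
4. J. Fintzi, J. Wakefield, V. N. Minin. A linear noise approximation for stochastic epidemic models fit to partially observed incidence counts. arXiv:2001.05099, 2020.
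5. N. G. van Kampen. *Stochastic Processes in Physics and Chemistry*. North-Holland, 1981.
6. F. Fröhlich et al. Inference for stochastic chemical kinetics using moment equations and system size expansion. *PLoS Comput. Biol.* 12, 2016.
7. R. Muslim. Exact moment equivalence and structural nonidentifiability in nonlinear epidemics. arXiv:2608.04943, 2026.
8. M. Asaduzzaman. Identifiability and information-based inference for epidemic transmission models under partial observation. arXiv:2607.23079, 2026.
9. E. Slud. Clipped Gaussian processes are never M-step Markov. *J. Multivariate Anal.* 29, 1989.
10. B. Simon. Semiclassical analysis of low lying eigenvalues I. *Ann. Inst. H. Poincaré A* 38, 1983.
11. D. Chafaï, A. Joulin. Intertwining and commutation relations for birth–death processes. *Bernoulli* 19, 2013.
12. M. Bonnefont, A. Joulin. A note on eigenvalues estimates for one-dimensional diffusion operators. *Bernoulli* 28, 2022.
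13. G. Han, B. Marcus. Analyticity of entropy rate of hidden Markov chains. *IEEE Trans. Inform. Theory* 52, 2006.
14. D. Ruelle. Analyticity properties of the characteristic exponents of random matrix products. *Adv. Math.* 32, 1979.
15. N. Whiteley. Dimension-free Wasserstein contraction of nonlinear filters. *Stochastic Process. Appl.* 135, 2021.
16. S. Ghosal, A. van der Vaart. Convergence rates of posterior distributions for noniid observations. *Ann. Statist.* 35, 2007.
17. R. J. Kryscio, C. Lefèvre. On the extinction of the S-I-S stochastic logistic epidemic. *J. Appl. Probab.* 26, 1989.
18. H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.
19. A. B. Tsybakov. *Introduction to Nonparametric Estimation*, Chapter 2. Springer, 2009.
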